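\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\def\bC{\mathbb C}
\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\cB{\mathcal B}
\def\cC{\mathcal C}
\def\cX{\mathcal X}
\def\y{\mathbf y}
\def\one{\mathbf 1}
\def\Tr{\mathrm{Tr}\,}
\def\row{\mathrm{row}}
\def\op{\mathrm{op}}
\def\eps{\varepsilon}

\begin{document}

\title{On spectrum of sample covariance matrices from few large tensor vectors: semicircle law, L\'evy laws and outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the non-zero eigenvalues of a sum of $m$ independent rank-one projections onto $k$-fold tensor products of $n$-dimensional vectors, when $k\to\infty$ and $m/n^k\to0$. The base vectors have i.i.d.\ centered entries of modulus one. Either $n\to\infty$ at any speed, or $n\ge2$ is fixed and the entries are uniform on the circle. For $m=e^{(\theta+o(1))k}$ with $\theta>0$, we find two sharp thresholds $\theta_1<\theta_2$. The centered and rescaled eigenvalues follow the semicircle law for $\theta>\theta_1$ but not for $\theta<\theta_1$, and we determine the critical window. For $\theta<\theta_1$ and entries uniform on the circle or on roots of unity, the limit is the spectral law of a L\'evy matrix, whose index runs through $(0,2)$. The largest eigenvalues have Poisson statistics for $\theta<\theta_2$ and converge to the edge of the semicircle for $\theta>\theta_2$. For uniform phases and $n\to\infty$, the threshold $\theta_1$ equals one minus Euler's constant.
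\end{abstract}

\section{Introduction}\label{sec:intro}

Fix the law of a centered complex random variable $\xi$ with $|\xi|=1$. For $n\ge2$, put $\y=n^{-1/2}(\xi_1,\ldots,\xi_n)$, where the $\xi_i$ are independent copies of $\xi$. From independent copies $\y_\alpha^{(l)}$ of $\y$ we form the unit vectors $Y_\alpha=\y_\alpha^{(1)}\otimes\cdots\otimes\y_\alpha^{(k)}$, $1\le\alpha\le m$, of dimension $N=n^k$. With $Y=(Y_1,\ldots,Y_m)$, their sample covariance matrix is
\begin{align}\label{eq:M}
M_{n,k,m}=\sum_{\alpha=1}^mY_\alpha Y_\alpha^*=YY^*.
\end{align}

The empirical spectral distribution (ESD) of such matrices has been studied when $m/N\to c\in(0,\infty)$. Ambainis, Harrow and Hastings \cite{AHH} introduced the model, with spherical or Gaussian base vectors, as a mixture of random product states. For fixed $k$ they obtained the Mar\v{c}enko--Pastur law and the limit of the largest eigenvalue. Lytova \cite{Lytova} treated $k=o(n)$, and Collins, Yao and Yuan \cite{CYY} showed that the limit changes at $k\asymp n$ if the modulus of $\xi$ is not constant. For $|\xi|=1$, Yuan \cite{Yuan} proved that the Mar\v{c}enko--Pastur law holds as $n,k\to\infty$, however fast $k$ grows. Another proof is due to Yaskov \cite{Yaskov}. Recent work concerns correlation matrices \cite{YuanCorr}, moments for general entries and unrestricted $k$ \cite{YuanMom}, correlated base vectors \cite{BZ}, and the symmetric tensor model \cite{CM,Xie}.

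By \cite{Yuan}, the number of folds leaves no trace in the limit when $|\xi|=1$ and $c>0$. We ask whether this remains true at the endpoint $c=0$. The endpoint is natural for large $k$, since a sample of size comparable to $n^k$ is then enormous. For $m\le N$, the $m$ largest eigenvalues of \eqref{eq:M} are $1+N^{-1/2}\lambda_j(H)$, where $\lambda_1(H)\ge\cdots\ge\lambda_m(H)$ are the eigenvalues of
\begin{align}\label{eq:H}
H=\sqrt N\,(Y^*Y-I_m).
\end{align}
This matrix has zero diagonal, and its other entries are centered with variance one. For $k=1$ and $m/n\to0$, the ESD of $H/\sqrt m$ tends to the semicircle law by Bai and Yin \cite{BY88}, and its largest eigenvalue tends to $2$ by Chen and Pan \cite{CP}. Letting $c\to0$ in the Mar\v{c}enko--Pastur law suggests the same for every $k$. We show that these two predictions fail at two different multiples $k\asymp\log m$, and we describe what replaces them.

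Throughout the paper, $n=n(k)$ and $m=m(k)$ satisfy
\begin{align}\label{eq:regime}
k\to\infty,\qquad m\ge k,\qquad m/n^k\to0,
\end{align}
and one of the following holds:
\begin{itemize}
\item[(A)] $n\to\infty$, at an arbitrary speed;
\item[(B)] $n$ is fixed and $\xi$ is uniform on the unit circle.
\end{itemize}
Let $W_n=n|\y^*\y'|^2$, where $\y'$ is an independent copy of $\y$. In case (B) set $W=W_n$. In case (A) set
\[
W=\frac{1+\rho}2g_1^2+\frac{1-\rho}2g_2^2,\qquad\rho=|\bE\xi^2|^2,
\]
with independent standard normal $g_1,g_2$. For $t>0$ put
\[
\Lambda(t)=\log\bE W^t,\qquad I(t)=t\Lambda'(t)-\Lambda(t).
\]
The function $I$ is an increasing bijection of $(0,\infty)$; see Subsection \ref{sec:entries}. The two thresholds are
\begin{align}\label{eq:thresholds}
\theta_1=I(1)=\bE[W\log W],\qquad\theta_2=\inf_{t>2}\frac{\Lambda(t)}{t-2}.
\end{align}
They satisfy $0<\theta_1<\theta_2$, and $\theta_2<\log n$ in case (B), so all the phases below are compatible with \eqref{eq:regime}. Here are three examples, with Euler's constant $\gamma_E$ and rounded values.
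\begin{center}
\begin{tabular}{llllr}
\toprule
&$\bE W^t$&$\theta_1$&$e^{\theta_1}$&$e^{\theta_2}$\\
\midrule
(A), $\bE\xi^2=0$&$\Gamma(1+t)$&$1-\gamma_E$&1.53&4.87\\
(A), $\xi=\pm1$&$2^t\Gamma(t+\frac12)/\sqrt\pi$&$2-\gamma_E-\log2$&2.07&9.81\\
(B), $n=2$&$2^t\Gamma(t+\frac12)/(\sqrt\pi\,\Gamma(1+t))$&$1-\log2$&1.36&1.91\\
\bottomrule
\end{tabular}
\end{center}

Our first theorem describes the transition at $\theta_1$. We write $\mathsf S_v$ for the centered semicircle law of variance $v$, with $\mathsf S_0$ the point mass at $0$, and $\Phi$ for the standard normal distribution function. Let $h_n=\bE[W_n\log W_n]$, which tends to $\theta_1$.

\begin{theorem}\label{thm:sc}
Assume \eqref{eq:regime} and either (A) or (B). Suppose that
\[
\frac{\log m-kh_n}{\sqrt{k\Lambda''(1)}}\to z\in[-\infty,+\infty].
\]
Then the ESD of $H/\sqrt m$ converges weakly to $\mathsf S_{\Phi(z)}$, almost surely.
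\end{theorem}

\begin{corollary}\label{cor:iff}
Assume \eqref{eq:regime} and either (A) or (B). The ESD of $H/\sqrt m$ converges almost surely to $\mathsf S_1$ if and only if $(\log m-kh_n)/\sqrt k\to+\infty$.
\end{corollary}

Below $\theta_1$ the scale $\sqrt m$ is too large. The correct scale is given by the quantiles
\[
u_k(r)=\inf\{u>0:\bP(|H_{12}|>u)\le1/r\}.
\]
Let $0<a<2$, and let $X$ be an $m\times m$ real symmetric matrix whose entries on and above the diagonal are i.i.d.\ and symmetric, with $\bP(|X_{11}|>x)=x^{-a}$ for $x\ge1$. Ben Arous and Guionnet \cite[Theorem 1.1]{BAG} proved that the expected ESD of the L\'evy matrix $m^{-1/a}X$ converges weakly to a probability measure, which we denote by $\mathsf L_a$. Its tails decay like $x^{-a}$ \cite{BCC}.

\begin{theorem}\label{thm:levy}
Assume \eqref{eq:regime} and either (A) or (B). Let $\xi$ be uniform on the unit circle or, in case (A), on the $q$-th roots of unity for some $q\ge2$. Suppose that $k^{-1}\log m\to\theta\in(0,\theta_1)$, and define $t\in(0,1)$ by $I(t)=\theta$. Then the ESD of $H/a_k$ converges weakly to $\mathsf L_{2t}$, almost surely, where
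\[
a_k=u_k(m)=e^{k\Lambda'(t)/2+o(k)}.
\]
\end{theorem}

Thus every $\mathsf L_a$ arises from base vectors with bounded entries, already for $n=2$. The next two theorems show that the extreme eigenvalues change their behavior only at $\theta_2$.

\begin{theorem}\label{thm:poisson}
Assume \eqref{eq:regime} and either (A) or (B). Suppose that $k^{-1}\log m\to\theta\in(0,\theta_2)$, define $t>0$ by $I(t)=2\theta$, and let $b_k=u_k\big(\binom m2\big)$. Then $b_k=e^{k\Lambda'(t)/2+o(k)}$, and for each fixed $j$, the vector $b_k^{-1}(\lambda_1(H),\ldots,\lambda_j(H))$ converges in law to the $j$ largest points of a Poisson process on $(0,\infty)$ with intensity $2tx^{-2t-1}dx$. If $\theta\ge\theta_1$, then $b_k/\sqrt m$ grows exponentially in $k$.
\end{theorem}

\begin{theorem}\label{thm:edge}
Assume \eqref{eq:regime} and either (A) or (B). If $\liminf k^{-1}\log m>\theta_2$, then $\lambda_1(H)/\sqrt m\to2$ and $\lambda_m(H)/\sqrt m\to-2$, almost surely.
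\end{theorem}

For $\theta_1<\theta<\theta_2$, a semicircular bulk therefore coexists with exponentially distant outliers. The results also hold for spherical base vectors; see Remark \ref{rem:sphere}. We do not treat the extreme eigenvalues at $\theta=\theta_2$, nor the rescaled bulk below $\theta_1$ for general $\xi$.

The source of the heavy tails is known for scalars. A sum of exponentially many independent products can have a stable limit, as in the random energy model \cite{BBM,CrM}. Related effects appear for sums of matrix products \cite{HH} and, in physics, for matrices with independent log-normal entries \cite{KKAI}. For independent heavy-tailed entries, the ESD was obtained by truncation in \cite{BAG}, with moments as in \cite{Zak}, and Poisson statistics were obtained in \cite{Sosh,ABP}. We use these ideas, but the entries of $H$ are dependent. In case (B), all of them are functions of only $O(mk)$ independent phases.

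The moment computations of \cite{CYY,Yuan} cannot locate the thresholds. Indeed,
\[
m^{-1}\bE\Tr(H/\sqrt m)^{2p}\ge(m-1)m^{-p}(\bE W_n^p)^k,
\]
and in case (A) the right side diverges for every finite $\theta$ once $p$ is large. So the entries must be truncated, which destroys the factorization over the $k$ folds. We replace the factorization by a bound on graph integrals that uses only three norms of the truncated kernel. It is a counterpart, for general measure spaces, of the bounds on graph sums in \cite{BS,MS}. For Theorem \ref{thm:levy}, an entropy inequality shows that large entries rarely form short cycles. For Theorem \ref{thm:edge}, a Schwinger--Dyson identity reduces the problem to paths of length of order $(\log\log m)^2$. Such identities were applied to the moments of \eqref{eq:M} in \cite{AHH}.

Section \ref{sec:graph} contains the graph bounds. Theorem \ref{thm:sc}, Corollary \ref{cor:iff} and Theorem \ref{thm:levy} are proved in Section \ref{sec:bulk}, and Theorems \ref{thm:poisson} and \ref{thm:edge} in Section \ref{sec:extreme}. Estimates are meant for large $k$, and $c,C$ now denote positive constants independent of $k$.

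\section{Graph combinatorics}\label{sec:graph}

\subsection{Preliminaries}

Let $(\cX,\mu)$ be a measure space of total mass $m$. A \emph{kernel} is a bounded measurable function $K:\cX^2\to\bC$. We write $\|K\|_\infty=\sup|K|$, let $\|K\|_\op$ be the norm of the integral operator on $L^2(\mu)$, and set
\[
\|K\|_\row=\sup_x\max\{\|K(x,\cdot)\|_2,\|K(\cdot,x)\|_2\}.
\]
Graphs are finite, connected and directed, and may have loops and multiple edges. Degrees, cuts and trees refer to the underlying undirected graph. If $F$ has vertex set $V$, and each edge $e=(e^-,e^+)$ carries a kernel $K_e$, we define
\[
J(F)=\frac1m\int\prod_eK_e(x_{e^-},x_{e^+})\prod_{v\in V}\mu(dx_v).
\]
Reversing an edge and transposing its kernel changes neither $J(F)$ nor the three norms.

As in \cite{BS,Yuan}, let $\cC_{s,p}$ be the set of sequences $\alpha=(\alpha_1,\ldots,\alpha_p)$ whose values are $1,\ldots,s$, listed in order of first appearance. There are at most $p^p$ such sequences in total. Let $\cC^\circ_{s,p}$ consist of those with $\alpha_j\ne\alpha_{j+1}$ for all $j$, where $\alpha_{p+1}=\alpha_1$, and let $F_\alpha$ be the graph with the $p$ edges $(\alpha_j,\alpha_{j+1})$. Suppose that $K$ is Hermitian and $x_1,\ldots,x_m$ are i.i.d.\ with law $\mu/m$. The \emph{matrix of $K$} is the matrix $X$ with zero diagonal and off-diagonal entries $K(x_\alpha,x_\beta)$. With $K$ on every edge,
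\begin{align}\label{eq:expansion}
\frac1m\bE\Tr X^p=\sum_{s=1}^p\frac{m(m-1)\cdots(m-s+1)}{m^s}\sum_{\alpha\in\cC^\circ_{s,p}}J(F_\alpha).
\end{align}

We need the tree packing theorem of Nash-Williams and Tutte.

\begin{lemma}[\cite{NW,Tutte}]\label{lem:NW}
A multigraph has two edge-disjoint spanning trees if and only if, for each partition of its vertices into $r$ parts, at least $2(r-1)$ edges join different parts.
\end{lemma}

\subsection{Even graph}

\begin{definition}
A graph is \emph{even} if all its degrees are even. A \emph{double tree} is a tree in which each edge is replaced by two parallel edges. A \emph{core} of an even graph is an inclusion-minimal vertex set joined to its complement by exactly two edges. If there is no such set, the core is the whole vertex set $V$.
\end{definition}

Each $F_\alpha$ is even. For a core $U$ and vertices $u,u'\in U$, consider the bilinear form
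\[
\cB(f,g)=\int f(x_u)g(x_{u'})\prod_{e\subset U}K_e(x_{e^-},x_{e^+})\prod_{v\in U}\mu(dx_v)
\]
on $L^2(\mu)$, where $e\subset U$ means that both ends of $e$ lie in $U$.

\begin{lemma}\label{lem:core}
The subgraph induced on a core $U$ has two edge-disjoint spanning trees $T_1,T_2$, whose union can be chosen to contain any one prescribed non-loop edge $e\subset U$. If $|U|\ge2$, then some edge $e\subset U$ lies outside $T_1\cup T_2$. Moreover,
\begin{align}\label{eq:B}
\|\cB\|\le\prod_{e\in T_1\cup T_2}\|K_e\|_\row\prod_{e\subset U,\ e\notin T_1\cup T_2}\|K_e\|_\infty.
\end{align}
\end{lemma}

\begin{proof}
All cuts of an even graph have even size. Hence at least four edges leave each non-empty proper subset of $U$, while at most two leave $U$. A partition of $U$ into $r\ge2$ parts therefore has at least $(4r-2)/2=2r-1$ edges between its parts. Lemma \ref{lem:NW} gives the trees, and $r=|U|$ gives the extra edge. If the prescribed edge is in neither tree, add it to $T_1$ and delete another edge of the resulting cycle.

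For \eqref{eq:B}, bound the kernels outside the trees by their suprema, and apply the Cauchy--Schwarz inequality to $f(x_u)\prod_{T_1}K_e$ and $g(x_{u'})\prod_{T_2}K_e$. Then integrate each square from the leaves towards the root, which is $u$ for $T_1$ and $u'$ for $T_2$.
\end{proof}

If $U=V$, then $|J(F)|=|\cB(1,1)|/m\le\|\cB\|$. If $U\ne V$, orient the two edges leaving $U$ as $e=(v,u)$ and $e'=(u',v')$, with $u,u'\in U$. We \emph{remove the core} by replacing $U,e,e'$ with one edge $(v,v')$ that carries the kernel
\[
K'(x,y)=\cB\big(K_e(x,\cdot),K_{e'}(\cdot,y)\big).
\]
The new graph is connected and even, has fewer vertices, and has the same value of $J$. Integrating $K'$ against test functions in none, one or both of its variables gives
\begin{align}\label{eq:removal}
\|K'\|_\infty&\le\|\cB\|\,\|K_e\|_\row\|K_{e'}\|_\row,\nonumber\\
\|K'\|_\row&\le\|\cB\|\max\{\|K_e\|_\row\|K_{e'}\|_\op,\ \|K_e\|_\op\|K_{e'}\|_\row\},\\
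\|K'\|_\op&\le\|\cB\|\,\|K_e\|_\op\|K_{e'}\|_\op.\nonumber
\end{align}

\begin{proposition}\label{prop:bounded}
Let $F$ be even. Suppose that $\|K_e\|_\row\le1$ and $\|K_e\|_\op\le1$ for all edges, and that $\|K_e\|_\infty\le1$ for all edges except possibly one, which is not a loop. Then $|J(F)|\le1$.
\end{proposition}

\begin{proof}
We use induction on the number of vertices. Take a core $U$. If the exceptional edge lies in $U$, choose the trees to contain it. Then $\|\cB\|\le1$ by \eqref{eq:B}, which settles the case $U=V$, including the case of one vertex. Otherwise remove the core. By \eqref{eq:removal}, the three norms of $K'$ are at most $1$, so the induction hypothesis applies.
\end{proof}

\begin{proposition}\label{prop:small}
Let $F$ be an even graph with at least one edge and no loops, which is not a double tree. Suppose that $\|K_e\|_\row\le1$, $\|K_e\|_\infty\le\eps$ and $\|K_e\|_\op\le\eps$ for all edges, where $0<\eps\le1$. Then $|J(F)|\le\eps$.
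\end{proposition}

\begin{proof}
Suppose that some vertex has degree two and both its edges lead to the same vertex $v$. Integrating it out gives a function of $x_v$ bounded by $1$. Since $F$ is not a double tree, another edge meets $v$, and we multiply its kernel by this function. All hypotheses are preserved. So we may assume that there is no such vertex.

Take a core $U$. If $|U|\ge2$, the extra edge in Lemma \ref{lem:core} gives $\|\cB\|\le\eps$. This finishes the proof if $U=V$. If $U\ne V$, remove the core; then the three norms of $K'$ are at most $\eps$. If $|U|=1$, then $U$ is a vertex of degree two with distinct neighbors. Removing it creates an edge which is not a loop, and \eqref{eq:removal} gives $\|K'\|_\row,\|K'\|_\op\le\eps$. In both cases Proposition \ref{prop:bounded} applies with $K'/\eps$ on the new edge.
\end{proof}

\subsection{The kernel of the model}

From now on, $\cX$ is the unit sphere of $\bC^N$, the measure $\mu$ is $m$ times the law of $Y_1$, and
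\[
\delta=\sqrt{m/N}\to0,\qquad K(x,y)=\delta^{-1}x^*y,\qquad A=H/\sqrt m.
\]
Then $A$ is the matrix of $K$, and $Y^*Y=I_m+\delta A$. Since $\bE Y_1Y_1^*=I_N/N$,
\begin{align}\label{eq:reproducing}
\int K(x,w)K(w,y)\,\mu(dw)=x^*y=\delta K(x,y).
\end{align}
In particular, $\|K(x,\cdot)\|_2=1$ for all $x$, and $\|K\|_\op=\delta$. We write $X^{\le\tau}$ for the matrix $X$ with its entries of modulus larger than $\tau$ replaced by zero.

\begin{lemma}\label{lem:crude}
For every $\tau\ge1$, we have $\bP(\|A^{\le\tau}\|>\tau\log^3m)\le e^{-\log^2m}$.
\end{lemma}

\begin{proof}
The rows of $K\one_{|K|>\tau}$ have $L^1(\mu)$ norm at most $1/\tau$. By the Schur test, $\|K\one_{|K|\le\tau}\|_\op\le\delta+1/\tau$. So the three norms of $K\one_{|K|\le\tau}$ are at most $2\tau$. For even $p$, Proposition \ref{prop:bounded} and \eqref{eq:expansion} give $\bE\Tr(A^{\le\tau})^p\le m(2\tau p)^p$. Apply Markov's inequality with $p=2\lceil\log^2m\rceil$.
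\end{proof}

\section{Convergence of spectral distribution}\label{sec:bulk}

Let $f$ be a Lipschitz function of bounded variation. For Hermitian $m\times m$ matrices, the rank inequality and the Hoffman--Wielandt inequality \cite[Appendix A]{BS} give
\begin{align}\label{eq:perturb}
\frac{|\Tr f(X)-\Tr f(X')|}m\le C_f\min\bigg\{\frac{\mathrm{rank}(X-X')}m,\ \Big(\frac{\Tr(X-X')^2}m\Big)^{1/2}\bigg\}.
\end{align}
Changing one $Y_\alpha$ changes $H$ by a matrix of rank at most two. By McDiarmid's inequality, for any deterministic scale $a$, the probability that $m^{-1}\Tr f(H/a)$ deviates from its mean by a fixed amount is at most $2e^{-cm}$. This is summable, since $m\ge k$. It is therefore enough to prove Theorems \ref{thm:sc} and \ref{thm:levy} for the expected ESD.

\subsection{Distribution of the entries}\label{sec:entries}

Let $\y_1,\y_2,\ldots$ be independent copies of $\y$, and put $W_{\alpha\beta}=n|\y_\alpha^*\y_\beta|^2$. The array $(|H_{\alpha\beta}|^2)_{\alpha\ne\beta}$ is the entrywise product of $k$ independent copies of $(W_{\alpha\beta})$.

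\begin{lemma}\label{lem:fold}
\begin{enumerate}
\item We have $\bE[W_{12}\,|\,\y_1]=1$, and each moment of $W_{12}$ is bounded in $n$.
\item In case (A), any finitely many of the $W_{\alpha\beta}$, $\alpha<\beta$, converge jointly in law to independent copies of $W$.
\item If $\xi$ is uniform on the circle or on the $q$-th roots of unity, then $W_{12}$ is independent of $\y_1$. Hence the $W_{\alpha\beta}$ along the edges of a forest are independent.
\item The law of $W$ has no atoms. In case (B), every point of the support of $\y$ is orthogonal to another point of the support.
\end{enumerate}
\end{lemma}

\begin{proof}
The first statement follows from $\bE\y\y^*=I_n/n$ and Hoeffding's inequality. The second is the central limit theorem. Indeed, $\bE(\bar\xi_1\xi_2)^2=\rho$, and the real and imaginary parts of $\bar\xi_\alpha\xi_\beta$ are uncorrelated with those belonging to any other pair. The third follows from the invariance of the uniform law on a group. For the fourth, in case (B) the variable $W$ is a non-constant real analytic function on a torus, and multiplying the coordinates of $\y$ by the $n$ distinct $n$-th roots of unity gives an orthogonal vector.
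\end{proof}

By Lemma \ref{lem:fold} and Vitali's theorem, $\bE W_n^\zeta\to\bE W^\zeta$ locally uniformly on $\{\Re\zeta>0\}$. So $\Lambda_n(t)=\log\bE W_n^t$ converges to $\Lambda(t)$ with all derivatives, locally uniformly on $(0,\infty)$.

We can now check the facts stated in Section \ref{sec:intro}. The function $\Lambda$ is strictly convex with $\Lambda(0+)=\Lambda(1)=0$, so $I$ is strictly increasing with $I(0+)=0$. Also, $I(t)$ is the relative entropy of the law tilted by $W^t$ with respect to the law of $W$. As $t\to\infty$, the tilted law concentrates at the upper end of the support, which carries no atom, so $I(t)\to\infty$. Convexity gives $\theta_2\ge\Lambda'(2)>\Lambda'(1)=\theta_1>0$. In case (B), $\Lambda(t)-t\log n\to-\infty$, whence $\theta_2<\log n$.

Let $\bP_t$ be the probability measure with density $|H_{12}|^{2t}e^{-k\Lambda_n(t)}$. Under $\bP_t$, the variable $\log|H_{12}|^2$ is a sum of $k$ i.i.d.\ terms with mean $\Lambda_n'(t)$, variance $\Lambda_n''(t)$ and bounded fourth moment. The Berry--Esseen theorem gives, locally uniformly in $t>0$,
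\begin{align}\label{eq:anticonc}
\sup_x\bP_t\big(x\le\log|H_{12}|^2\le x+1\big)\le Ck^{-1/2}.
\end{align}
The next lemma is a triangular array form of the estimate of Bahadur and Ranga Rao \cite{BR}.

\begin{lemma}\label{lem:tail}
Suppose that $k^{-1}\log r\to I(t)$ with $t>0$, and write $u=u_k(r)$. Then $k^{-1}\log u^2\to\Lambda'(t)$, and for each $x>0$,
\begin{align}\label{eq:tail}
r\,\bP(|H_{12}|>xu)\to x^{-2t}.
\end{align}
If $t<1$, then also $\limsup ru^{-2}\bE[|H_{12}|^2;|H_{12}|\le xu]\le Cx^{2-2t}$, with $C$ independent of $x$.
\end{lemma}

\begin{proof}
Put $\sigma_k=\sqrt{2\pi k\Lambda''(t)}$, and choose $t_k\to t$ such that
\[
k\big(t_k\Lambda_n'(t_k)-\Lambda_n(t_k)\big)=\log r-\log(t\sigma_k).
\]
Let $S=\log|H_{12}|^2-k\Lambda_n'(t_k)$. For $\varphi\ge0$ with $\varphi(-\infty)=0$,
\begin{align}\label{eq:tilt}
r\,\bE\varphi(S)=t\sigma_k\,\bE_{t_k}\big[e^{-t_kS}\varphi(S)\big].
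\end{align}
Under $\bP_{t_k}$, the characteristic function of $S$ is $\phi_k^k$, where $\phi_k$ converges locally uniformly to the characteristic function of a law without atoms. So $|\phi_k|\le1-c$ on each compact set avoiding $0$. By Taylor expansion, $|\phi_k(\omega)|\le e^{-c\omega^2}$ near $0$, and $\phi_k(\omega/\sqrt k)^k\to e^{-\Lambda''(t)\omega^2/2}$. Fourier inversion gives $\sigma_k\bE_{t_k}\psi(S)\to\int\psi$ for each continuous integrable $\psi$ with compactly supported Fourier transform. As in the usual local limit theorem \cite[Chapter 10]{Breiman}, this implies that $\sigma_k\bP_{t_k}(S\in\cdot)$ converges vaguely to Lebesgue measure.

Using \eqref{eq:anticonc} to control large values of $S$ in \eqref{eq:tilt}, we get $r\bP(S>s)\to e^{-ts}$ for all real $s$. Hence $u^2e^{-k\Lambda_n'(t_k)}\to1$, and \eqref{eq:tail} follows. For the last statement, take $\varphi(S)=e^S\one_{S\le s}$ in \eqref{eq:tilt} and sum \eqref{eq:anticonc} over unit intervals.
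\end{proof}

\begin{remark}\label{rem:sphere}
The proofs use the law of $\y$ only through $\|\y\|=1$, $\bE\y\y^*=I_n/n$ and the conclusions of Lemma \ref{lem:fold}. These also hold for the uniform law on the sphere of $\bC^n$, by unitary invariance and by writing $\y$ as a normalized Gaussian vector. So the four theorems hold for the spherical model of \cite{AHH}. There $W$ is exponential if $n\to\infty$. For fixed $n\ge2$, the variable $W/n$ has the $\mathrm{Beta}(1,n-1)$ law, and $\theta_1=\log n-\sum_{j=2}^n1/j$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:sc} and Corollary \ref{cor:iff}}

\noindent{\bf Step 1.} We truncate the kernel. Let $\eps=k^{-1/8}$ and
\[
w(x)=\int|K(x,y)|\one_{|K(x,y)|>\eps}\,\mu(dy),\qquad G=\{x:w(x)\le\eps\}.
\]
Summing \eqref{eq:anticonc} over unit intervals, we obtain
\[
\bE w(Y_1)=\bE_1\Big[\frac{\sqrt m}{|H_{12}|};\ |H_{12}|>\eps\sqrt m\Big]\le\frac C{\eps\sqrt k}.
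\]
Hence both $\bP(Y_1\notin G)$ and $m\bP(|A_{12}|>\eps)$ are at most $Ck^{-1/4}$. Let $\tilde A$ be the matrix of
\[
\tilde K(x,y)=\one_G(x)\,K(x,y)\one_{|K(x,y)|\le\eps}\,\one_G(y).
\]
Then $\bE\,\mathrm{rank}(A-\tilde A)=o(m)$, so by \eqref{eq:perturb} we may replace $A$ by $\tilde A$. Clearly $\|\tilde K\|_\infty\le\eps$ and $\|\tilde K\|_\row\le1$. The Schur test on $G\times G$ gives $\|\tilde K\|_\op\le\delta+\eps$.

\medskip\noindent{\bf Step 2.} We compute the remaining variance. Put
\[
v(x)=\int|K(x,y)|^2\one_{|K(x,y)|\le\eps}\,\mu(dy),\qquad\tilde v(x)=\int|\tilde K(x,y)|^2\mu(dy).
\]
Since $\Lambda_n'(1)=h_n$ and $\log\eps=o(\sqrt k)$, the central limit theorem gives
\[
\bE v(Y_1)=\bP_1\big(\log|H_{12}|^2\le\log m+2\log\eps\big)\to\Phi(z).
\]
Similarly, $\bE v(Y_1)^2$ is the probability that both $\log|H_{12}|^2$ and $\log|H_{13}|^2$ lie below this level, under the density $|H_{12}|^2|H_{13}|^2$. Under that density the pair is a sum of $k$ i.i.d.\ vectors. By Lemma \ref{lem:fold}, each coordinate has the same law as $\log|H_{12}|^2$ under $\bP_1$, and the covariance of the coordinates of one summand is
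\[
\bE[W_{12}W_{13}\log W_{12}\log W_{13}]-h_n^2\to0.
\]
The bivariate Lyapunov theorem yields $\bE v(Y_1)^2\to\Phi(z)^2$. Moreover, $\tilde v\le v$ and $\bE(v-\tilde v)(Y_1)\le2\bP(Y_1\notin G)$. Therefore
\begin{align}\label{eq:variance}
\bE|\tilde v(Y_1)-\Phi(z)|\to0.
\end{align}

\medskip\noindent{\bf Step 3.} Apply \eqref{eq:expansion} to $\tilde A$. By Proposition \ref{prop:small}, $|J(F_\alpha)|\le\eps+\delta\to0$ unless $F_\alpha$ is a double tree. Double trees occur only for even $p$, and they come from $\frac1{p/2+1}\binom p{p/2}$ sequences. For each of them the integrand is the product of $|\tilde K|^2$ over a tree with $p/2$ edges. Integrating a leaf attached to a vertex $u$ gives $\tilde v(x_u)$. Replacing this by $\Phi(z)$ costs at most the left side of \eqref{eq:variance}, because the rest of the tree, rooted at $u$, integrates to at most $1$. By induction, $J(F_\alpha)\to\Phi(z)^{p/2}$. So the moments of the expected ESD of $\tilde A$ converge to those of $\mathsf S_{\Phi(z)}$, which proves the theorem.

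The proof applies along any subsequence. Since $[-\infty,+\infty]$ is compact and $\Phi(z)=1$ only for $z=+\infty$, the corollary follows.\qed

\subsection{Proof of Theorem \ref{thm:levy}}

By Lemma \ref{lem:tail}, a row of $H$ has on average a bounded number of entries of order $a_k$. We first show that few vertices lie on short cycles of such entries.

\begin{lemma}\label{lem:cycle}
Under the assumptions of Theorem \ref{thm:levy}, for fixed $\ell\ge3$ and $\eps>0$,
\[
m^{\ell-1}\,\bP\big(\min\{|H_{12}|,\ldots,|H_{\ell-1,\ell}|,|H_{\ell1}|\}>\eps a_k\big)\to0.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:fold}(3), $\prod_{j<\ell}\big(W_{j,j+1}^te^{-\Lambda_n(t)}\big)$ is a probability density. Write $\tilde\bE$ for the corresponding expectation. Apply Markov's inequality with exponent $2t$ for the first $\ell-1$ entries and exponent $2s>0$ for the last one. Since $ma_k^{-2t}e^{k\Lambda_n(t)}=e^{o(k)}$, the quantity in the lemma is at most
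\[
\exp\Big(k\big(\log\tilde\bE W_{\ell1}^s-s\Lambda'(t)+o(1)\big)\Big).
\]
In case (A), take $s=t$. By Lemma \ref{lem:fold}, $\log\tilde\bE W_{\ell1}^t\to\Lambda(t)$, so the bound is $e^{-kI(t)+o(k)}$.

In case (B), $s^{-1}\log\tilde\bE W_{\ell1}^s\to\tilde\bE\log W_{\ell1}$ as $s\downarrow0$. It thus suffices to prove $\tilde\bE\log W_{\ell1}<\Lambda'(t)$. The function $Q(x,y)=(n|x^*y|^2)^te^{-\Lambda(t)}$ is a continuous Markov transition density with respect to the law of $\y$, and $\int Q(x,\cdot)\log Q(x,\cdot)=I(t)$ for every $x$ in the support. Let $Q'$ be the density of $\ell-1\ge2$ steps. By Lemma \ref{lem:fold}(4), $Q(x,\cdot)$ is positive almost everywhere but has a zero. Hence $Q'(x,\cdot)$ is continuous and everywhere positive, and it differs from $Q(x,\cdot)$. It is also a mixture of the densities $Q(x',\cdot)$. Strict positivity of relative entropy, followed by Jensen's inequality, gives
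\[
t\,\tilde\bE\log W_{\ell1}-\Lambda(t)=\iint Q'\log Q<\iint Q'\log Q'\le I(t)=t\Lambda'(t)-\Lambda(t).\qedhere
\]
\end{proof}

Let $0<\eps<1$, and let $B^\eps$ be obtained from $H/a_k$ by keeping only the entries with modulus in $(\eps,1/\eps]$. Use the rank bound in \eqref{eq:perturb} for the larger entries and the other bound for the smaller ones. By Lemma \ref{lem:tail},
\begin{align}\label{eq:levy-trunc}
\limsup_k\frac1m\bE\big|\Tr f(H/a_k)-\Tr f(B^\eps)\big|\le C_f(\eps^{2t}+\eps^{1-t}).
\end{align}

Now apply \eqref{eq:expansion} to $B^\eps$. For $\alpha\in\cC^\circ_{s,p}$, let $T_\alpha$ be the simple undirected graph obtained from $F_\alpha$ by merging parallel edges. If $T_\alpha$ is a tree, the closed walk $\alpha$ crosses each of its edges $e$ the same number $j_e$ of times in both directions. By Lemma \ref{lem:fold}(3) and \eqref{eq:tail},
\begin{align}\label{eq:levy-mom}
J(F_\alpha)=\prod_{e\in T_\alpha}m\,\bE|B^\eps_{12}|^{2j_e}\to\prod_{e\in T_\alpha}\int_\eps^{1/\eps}2t\,x^{2j_e-2t-1}dx.
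\end{align}
Otherwise, $T_\alpha$ has a connected spanning subgraph with exactly one cycle, of length $\ell\ge3$. Then $|J(F_\alpha)|$ is at most $\eps^{-p}m^{s-1}$ times the probability that all entries of $H$ along this subgraph exceed $\eps a_k$ in modulus. Removing the $s-\ell$ vertices outside the cycle, one leaf at a time, gives a factor $O(1/m)$ for each, by Lemma \ref{lem:fold}(3). So $J(F_\alpha)\to0$ by Lemma \ref{lem:cycle}.

The limiting $p$-th moment is at most $(C_\eps p)^p$. By Carleman's condition, the expected ESD of $B^\eps$ converges to a law $\mathsf L^\eps$ determined by \eqref{eq:levy-mom}. The same computation applies to the L\'evy matrix of index $2t$, truncated in the same way. There the cycles are negligible by independence, and the truncated diagonal has bounded expected rank. So that matrix has the same truncated limit $\mathsf L^\eps$, and it also satisfies \eqref{eq:levy-trunc}. Hence $\mathsf L^\eps\to\mathsf L_{2t}$ as $\eps\to0$. Together with \eqref{eq:levy-trunc}, this proves the theorem.\qed

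\section{Convergence of extreme eigenvalues}\label{sec:extreme}

\subsection{Proof of Theorem \ref{thm:poisson}}

Lemma \ref{lem:tail} gives the size of $b_k$, and hence $m^2b_k^{-2t}e^{k\Lambda(t)}=m^{o(1)}$. Fix a small $\eta\in(0,1/(4t))$ and put $\tau=b_km^{-\eta}$. By Lemma \ref{lem:fold}, $\bE[W_{12}^tW_{13}^t]\to e^{2\Lambda(t)}$. Therefore
\begin{align}\label{eq:cherry}
m^3\,\bP(|H_{12}|>\tau,\ |H_{13}|>\tau)\le m^3\tau^{-4t}\big(\bE[W_{12}^tW_{13}^t]\big)^k=m^{-1+4t\eta+o(1)}\to0.
\end{align}
So with probability tending to one, each row of $H-H^{\le\tau}$ has at most one non-zero entry. The non-zero eigenvalues of this matrix are then $\pm|H_{\alpha\beta}|$, over the pairs $\alpha<\beta$ with $|H_{\alpha\beta}|>\tau$. We claim that $\|H^{\le\tau}\|/b_k\to0$ in probability.

\medskip\noindent{\bf Case 1.} If $t<1$, then
\[
\bE\Tr(H^{\le\tau})^2\le m^2\tau^{2-2t}e^{k\Lambda_n(t)}=b_k^2\,m^{-(2-2t)\eta+o(1)}=o(b_k^2).
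\]

\noindent{\bf Case 2.} If $t\ge1$, then $\Lambda'(t)>\theta$. Indeed, otherwise
\[
0\le\Lambda(t)=t\Lambda'(t)-2\theta\le(t-2)\theta.
\]
As $\Lambda(2)>0$, this forces $t>2$, and then it contradicts $\theta<\theta_2$. Thus $b_k/\sqrt m$ grows exponentially. This proves the last assertion of the theorem, since $\theta\ge\theta_1$ implies $t>1$. For small $\eta$ we have $\tau\ge\sqrt m$, and Lemma \ref{lem:crude} gives $\|H^{\le\tau}\|\le\tau\log^3m=o(b_k)$ with probability tending to one.

\medskip
By Weyl's inequality, it remains to prove the Poisson convergence of the points $|H_{\alpha\beta}|/b_k$, $\alpha<\beta$. Let $D\subset(0,\infty)$ be a finite union of intervals, bounded away from $0$. By \eqref{eq:tail}, the mean number of points in $D$ tends to $\int_D2tx^{-2t-1}dx$. Each entry is independent of the family of entries that share no index with it. By the Chen--Stein bound \cite[Theorem 1]{AGG}, the total variation distance between the number of points in $D$ and a Poisson variable of the same mean is at most
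\[
Cm^3\Big(\bP(|H_{12}|/b_k\in D)^2+\bP(|H_{12}|>\tau,\ |H_{13}|>\tau)\Big).
\]
This tends to zero by \eqref{eq:tail} and \eqref{eq:cherry}. Convergence of the means and void probabilities for all such $D$ gives the convergence of the point process on $(0,\infty]$.\qed

\subsection{Self-avoiding paths}

In the rest of the paper we assume $\liminf k^{-1}\log m>\theta_2$. By \eqref{eq:thresholds}, there are fixed $s=2t>4$ and $\eta\in(0,1/2)$ such that, with $\eps=m^{-\eta}$,
\[
\iint|K|^s\,d\mu\,d\mu=m^{2-t}e^{k\Lambda_n(t)}\le\eps^{3s}.
\]
Now let $G=\{x:\int|K(x,\cdot)|^sd\mu\le\eps^{2s}\}$. Then $\mu(G^c)\le\eps^s$, and for $x\in G$,
\begin{align}\label{eq:G}
\mu\{|K(x,\cdot)|>\eps\}\le\eps^s,\qquad\|K(x,\cdot)\one_{|K(x,\cdot)|>\eps}\|_2\le\eps.
\end{align}
Let $\Omega$ be the event that all $Y_\alpha$ lie in $G$ and all $|A_{\alpha\beta}|\le\eps$. Let $\Omega_1$ be the same event for the indices $2,\ldots,m$ only. Union bounds give
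\begin{align}\label{eq:Omega}
\bP(\Omega^c)\le2\eps^s,\qquad\bP(\Omega\,|\,Y_2,\ldots,Y_m)\ge(1-\eps^s)\one_{\Omega_1}.
\end{align}
We write $O(m^{-\infty})$ for a quantity that is $O(m^{-D})$ for every $D$, and call an event \emph{negligible} if its intersection with $\Omega$ has probability $O(m^{-\infty})$. Set
\[
R=\log^3m,\qquad L=2\lceil(\log\log m)^2\rceil,\qquad\Omega'=\Omega\cap\{\|A\|\le R\}.
\]
Then $(LR)^L=m^{o(1)}$, and $\{\|A\|>R\}$ is negligible by Lemma \ref{lem:crude}.

For an index $\alpha$ and disjoint index sets $V_1,\ldots,V_j$ not containing $\alpha$, define
\[
C_\alpha(V_1,\ldots,V_j)=(AP_1AP_2\cdots AP_jA)_{\alpha\alpha},
\]
where $P_i$ is the coordinate projection onto $V_i$.

\begin{lemma}\label{lem:colored}
Let $1\le j\le L$ and let $\alpha,V_1,\ldots,V_j$ be deterministic. The probability that $\Omega'$ holds and
\begin{align}\label{eq:colored}
\bigg|C_\alpha(V_1,\ldots,V_j)-\delta^{j-1}\prod_{i=1}^j\frac{|V_i|}m\bigg|\le L(R+2)R^L\eps
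\end{align}
fails is at most $4Le^{-cR}$.
\end{lemma}

\begin{proof}
Put $u=P_2A\cdots P_jAe_\alpha$, with $u=e_\alpha$ if $j=1$, and $Z(x)=\sum_\beta K(x,Y_\beta)u_\beta$. Then
\[
C_\alpha(V_1,\ldots,V_j)=\sum_{\gamma\in V_1}K(Y_\alpha,Y_\gamma)Z(Y_\gamma).
\]
Condition on the vectors with indices outside $V_1$. They determine $u$ and $Z$, so the summands become i.i.d. We may assume that $Y_\alpha\in G$ and that the submatrix of $A$ on these indices has norm at most $R$, since otherwise $\Omega'$ fails. With $B=R^L$, identity \eqref{eq:reproducing} gives
\[
\|Z\|_2^2=u^*(I_m+\delta A)u\le(1+R)R^{2j-2}\le B^2
\]
and
\begin{align}\label{eq:mean}
\int K(Y_\alpha,x)Z(x)\,\mu(dx)=\begin{cases}1,&j=1,\\\delta\,C_\alpha(V_2,\ldots,V_j),&j\ge2.\end{cases}
\end{align}
On $\Omega'$ we have $|K(Y_\alpha,Y_\gamma)|\le\eps$ and $|Z(Y_\gamma)|=|(Au)_\gamma|\le B$ for $\gamma\in V_1$. So we may insert the indicators of these two conditions in each summand. By \eqref{eq:G}, this changes the integral \eqref{eq:mean} by at most $\eps\|Z\|_2+\eps\|Z\|_2^2/B\le2\eps B$.

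The truncated summands are bounded by $\eps B$, and their variances add up to at most $\eps^2B^2$. By Bernstein's inequality, their sum is within $R\eps B$ of its mean, except with probability $4e^{-cR}$. Outside this exception, on $\Omega'$, the quantity $C_\alpha(V_1,\ldots,V_j)$ is within $(R+2)\eps B$ of $|V_1|/m$ times \eqref{eq:mean}. Iterating $j$ times proves the lemma.
\end{proof}

We next compute the diagonal entries of $A^p$ through a recursion for sums over paths. The idea of such recursions goes back to Bai and Yin \cite{BY93}; see also \cite{FS}. We decouple the sums by a random coloring, in the manner of \cite{AYZ}.

\begin{proposition}\label{prop:local}
There are deterministic numbers $0\le c_p\le(1+\frac1{1-\delta})^p$ such that, outside a negligible event,
\[
|(A^p)_{11}-c_p|\le m^{-\eta/2}\qquad\text{for all }p\le L.
\]
For each fixed $p$, the number $c_p$ tends to the $p$-th moment of $\mathsf S_1$.
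\end{proposition}

\begin{proof}
Let $S_0=I_m$. For $\ell\ge1$, let $(S_\ell)_{\alpha\beta}$ be the sum of $A_{\gamma_0\gamma_1}\cdots A_{\gamma_{\ell-1}\gamma_\ell}$ over distinct $\gamma_0,\ldots,\gamma_\ell$ with $\gamma_0=\alpha$ and $\gamma_\ell=\beta$. In the sum defining $(AS_\ell)_{\alpha\beta}$, the index $\alpha$ either avoids the path $\gamma_0,\ldots,\gamma_\ell$ or equals one $\gamma_j$, and $j\ge1$ because $A$ has zero diagonal. Accordingly,
\[
AS_\ell=S_{\ell+1}+\sum_{j=1}^\ell D_{\ell,j}.
\]

Let $1\le j\le\ell<L$ and $q=\ell+1$. Color the indices independently and uniformly with the colors $0,\ldots,\ell$. Let $V_i$ be the color classes, $P_i$ the corresponding projections, and $\bE_\chi$ the average over colorings. Any $r$ distinct indices receive prescribed colors with probability $q^{-r}$. Hence
\[
D_{\ell,j}=q^q\,\bE_\chi[\Delta P_jAP_{j+1}\cdots AP_\ell],\qquad S_{\ell-j}=q^{q-j}\,\bE_\chi[P_jAP_{j+1}\cdots AP_\ell],
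\]
where $\Delta$ is the diagonal matrix on $V_j$ with entries $C_\alpha(V_0,\ldots,V_{j-1})$. On $\Omega'$ it follows that
\begin{align}\label{eq:D}
\|D_{\ell,j}-\delta^{j-1}S_{\ell-j}\|\le(LR)^L\,\bE_\chi\max_{\alpha\in V_j}\big|C_\alpha(V_0,\ldots,V_{j-1})-\delta^{j-1}q^{-j}\big|.
\end{align}
Call a coloring bad if \eqref{eq:colored}, for the sets $V_0,\ldots,V_{j-1}$, fails for some $\alpha\in V_j$. By Lemma \ref{lem:colored}, Fubini's theorem and Markov's inequality, outside a negligible event the proportion of bad colorings is at most $1/m$, for all $j$ and $\ell$. For bad colorings we use $|C_\alpha|\le R^L$. Also, $\bE_\chi\big||V_i|/m-1/q\big|\le m^{-1/2}$. So \eqref{eq:D} is at most $m^{-\eta+o(1)}$, and
\begin{align}\label{eq:recursion}
\Big\|AS_\ell-S_{\ell+1}-\sum_{j=1}^\ell\delta^{j-1}S_{\ell-j}\Big\|\le m^{-\eta+o(1)},\qquad0\le\ell<L.
\end{align}

For $\ell\ge0$, define $c_{0,\ell}=\one_{\ell=0}$ and
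\[
c_{p+1,\ell}=c_{p,\ell-1}+\sum_{j\ge1}\delta^{j-1}c_{p,\ell+j},\qquad c_{p,-1}=0.
\]
These numbers are non-negative, vanish for $\ell>p$, and satisfy $\sum_\ell c_{p,\ell}\le(1+\frac1{1-\delta})^p\le R^p$. Iterating \eqref{eq:recursion} gives
\[
\Big\|A^p-\sum_\ell c_{p,\ell}S_\ell\Big\|\le LR^Lm^{-\eta+o(1)}\le m^{-\eta/2},\qquad p\le L.
\]
For $\ell\ge1$ the diagonal of $S_\ell$ vanishes, so we take $c_p=c_{p,0}$. This is a polynomial in $\delta$ whose value at $\delta=0$ is the number of Dyck paths of length $p$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:edge}}

By Theorem \ref{thm:sc}, $\liminf\lambda_1(A)\ge2$ and $\limsup\lambda_m(A)\le-2$ almost surely. Fix $2<E_0<E_1<E_2$. We show that $\{\lambda_1(A)\ge E_2\}$ is negligible. Write
\[
A=\begin{pmatrix}0&a^*\\a&A'\end{pmatrix},
\]
and define measures $\pi,\nu$ on the real line by $\pi(f)=f(A)_{11}$ and $\nu(f)=a^*f(A')a$. Splitting a closed walk at its first return to the index $1$ gives
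\[
\pi(x^{p+1})=\sum_{j=0}^{p-1}\nu(x^j)\,\pi(x^{p-1-j}).
\]
Both measures have finite support. By polynomial interpolation, every smooth $f$ satisfies
\begin{align}\label{eq:SD}
\int xf(x)\,\pi(dx)=\iint\frac{f(x)-f(y)}{x-y}\,\pi(dx)\,\nu(dy).
\end{align}

\medskip\noindent{\bf Step 1.} We work on the event where the conclusion of Proposition \ref{prop:local} holds. The semicircle moments satisfy the recursion above with $\pi=\nu=\mathsf S_1$. So each fixed moment of $\pi$, and by induction each fixed moment of $\nu$, is within a deterministic $o(1)$ of that of $\mathsf S_1$. Since $\int(E_1-x)^{-1}\mathsf S_1(dx)<1$, there is a constant $g<1$ with
\begin{align}\label{eq:g}
\int_{x\le E_0}\frac{\pi(dx)}{E_1-x}\le g,\qquad\int_{y\le E_0}\frac{\nu(dy)}{E_1-y}\le g.
\end{align}
As $L$ is even, $(x^{L-1}-y^{L-1})/(x-y)\ge y^{L-2}/2$ for all real $x,y$. Thus \eqref{eq:SD} gives $\nu(y^{L-2})\le2\pi(x^L)\le(2+o(1))^L$. By Markov's inequality,
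\begin{align}\label{eq:mass}
\pi\big((E_0,\infty)\big)+\nu\big((E_0,\infty)\big)\le e^{-cL}=o(\log^{-2}m).
\end{align}

Now take $\kappa=\log^2m$ and $f(x)=\log(1+e^{\kappa(x-E_2)})$. This function is positive, increasing and convex, and $f'\le\kappa f$. Hence its divided difference is at most $\kappa(f(x)+f(y))$. Also $f=O(m^{-\infty})$ on $(-\infty,E_1]$. We cover the plane in \eqref{eq:SD} by four regions.
\begin{itemize}
\item The region $x,y\le E_1$ contributes $O(m^{-\infty})$.
\item On $x>E_1$, $y\le E_0$, the integrand is at most $f(x)/(E_1-y)$. By \eqref{eq:g}, the contribution is at most $g\,\pi(f)$.
\item In the same way, the region $y>E_1$, $x\le E_0$ contributes at most $g\,\nu(f)$.
\item By \eqref{eq:mass}, the region $x,y>E_0$ contributes $o(1)(\pi(f)+\nu(f))$.
\end{itemize}
Let $f_1(x)=\max\{x,0\}f(x)$. On $\Omega$ the spectra of $A$ and $A'$ lie in $[-m,m]$, where $xf(x)=f_1(x)+O(m^{-\infty})$. We conclude that on $\Omega$, outside a negligible event,
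\begin{align}\label{eq:contraction}
\pi(f_1)\le(g+o(1))\big(\pi(f)+\nu(f)\big)+O(m^{-\infty}),
\end{align}
with deterministic error terms.

\medskip\noindent{\bf Step 2.} We take expectations. By exchangeability,
\[
T:=\bE[\one_\Omega\Tr f_1(A)]=m\,\bE[\one_\Omega\pi(f_1)].
\]
On $[-m,m]$ we have $f_1\le m^3$, so the negligible event contributes $O(m^{-\infty})$ to $T$. On the same interval,
\begin{align}\label{eq:ff1}
(1+\delta|x|)f(x)\le(\tfrac12+\delta)f_1(x)+O(m^{-\infty}).
\end{align}
In particular, $m\bE[\one_\Omega\pi(f)]\le(\frac12+\delta)T+O(m^{-\infty})$. For the term $\nu(f)$, note that \eqref{eq:reproducing} gives $\bE[aa^*\,|\,Y_2,\ldots,Y_m]=(I_{m-1}+\delta A')/m$. Since $\Omega\subset\Omega_1$,
\begin{align*}
m\,\bE[\one_\Omega\nu(f)]&\le\bE\big[\one_{\Omega_1}\Tr\big((I_{m-1}+\delta A')f(A')\big)\big]\\
&\le\frac{\frac12+\delta}{1-\eps^s}\,\bE[\one_\Omega\Tr f_1(A')]+O(m^{-\infty})\le\big(\tfrac12+o(1)\big)T+O(m^{-\infty}).
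\end{align*}
The second inequality uses \eqref{eq:ff1} and \eqref{eq:Omega}. The third uses Cauchy interlacing and the fact that $f_1$ is non-negative and non-decreasing. Inserting both bounds in \eqref{eq:contraction}, we find
\[
T\le(g+o(1))\,T+O(m^{-\infty}).
\]
Since $g<1$, this gives $T=O(m^{-\infty})$. As $f_1(E_2)\ge2\log2$, the event $\{\lambda_1(A)\ge E_2\}$ is negligible.

The same proof applies to $-A$, because $\mathsf S_1$ is symmetric, $L$ is even, and \eqref{eq:ff1} covers both signs of $\delta x$. Finally, $m\ge e^{\theta_2k}$, so $\bP(\Omega^c)\le2m^{-\eta s}$ is summable in $k$. Since $E_2>2$ was arbitrary, the Borel--Cantelli lemma completes the proof.\qed

\end{document}
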